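# Randomized Online Stochastic DCA with applications to Principal Component Analysis of Arbitrary Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

The online stochastic DCA of Le Thi, Luu and Pham Dinh stores no past data, and in experiments on Principal Component Analysis (PCA) it recovers from a change of distribution. We determine how far this adaptivity goes when the stream is arbitrary but independent of the algorithm's random choices. The answer depends on the parameter $\lambda$ of the DC decomposition. Every fixed $\lambda$ has regret linear in the number $T$ of rounds. If $\lambda$ is drawn once from an explicit law, the same iteration has expected regret $O(\sqrt{T\ln T\ln m})$ in dimension $m$, and no law on positive parameters improves the dependence on $T$. If $\lambda$ is drawn from a half-circle in the complex plane, the regret is $O(\sqrt{T\ln m})$. This matches matrix multiplicative weights while using one stored vector and one matrix-vector product per round. For such streams, these results answer questions of Garber and of Hazan, Kale and Warmuth. We also treat several components, finite precision, and high-probability guarantees on all time intervals. The proofs combine a volume potential with Green's identity in the variable $\lambda$.

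## 1 Introduction

This paper studies the sequence of expected PCA problems
$$\min_{P\in\mathcal P_r}\Big\{F_t(P)=-\tfrac12\,\mathbb E\|PZ_t\|^2\Big\},\qquad t=1,\dots,T.\tag{1}$$
Here $\mathcal P_r$ is the set of orthogonal projectors of rank $r$ in $\mathbb R^m$, and $Z_t$ is a random vector in the unit ball whose law may change at every round.

At round $t$ a method outputs $P_t\in\mathcal P_r$. It then receives $A_t=Z_tZ_t^\top$, or an average of such matrices over a batch. Its regret on an interval $I$ of rounds is
$$\mathcal R_I=\Gamma_I^{\rm opt}-\sum_{t\in I}\operatorname{tr}(P_tA_t),\qquad \Gamma_I^{\rm opt}=\max_{P\in\mathcal P_r}\sum_{t\in I}\operatorname{tr}(PA_t).$$
We omit the subscript when $I=\{1,\dots,T\}$.

For a fixed law and $r=1$, Le Thi, Luu and Pham Dinh [1] derive from their online stochastic DCA the scheme osDCA-1. On the unit sphere it reads
$$w_t=\frac{(\lambda I+A_t)w_{t-1}}{\|(\lambda I+A_t)w_{t-1}\|},\tag{2}$$
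where $\lambda>0$ selects the DC decomposition. With one sample per round, (2) is Oja's rule [3] with step size $1/\lambda$. They stress two advantages: nothing is stored, and the scheme follows a changing distribution. Their argument for the second is asymptotic and concerns an isolated change. Their experiments also show a marked dependence on $\lambda$. We ask whether both advantages survive arbitrary changes, and how $\lambda$ must then be chosen.

Earlier work follows two main approaches. The first keeps the cheap iteration and restricts the data. Oja's rule is well understood for i.i.d. samples [4, 5], and it has been studied in stochastic models with drift [6, 7].

The second allows arbitrary data and works with matrices. Matrix multiplicative weights and its relatives attain the minimax regret [8, 9], but they maintain an $m\times m$ matrix and decompose it. Hazan, Kale and Warmuth [10] asked whether the same regret is possible in $O(m^2)$ time per round when the $A_t$ are dense. The perturbed leader [11] is cheaper but loses a power of $m$ in the regret. The compressed leader [12] and the rank-one sketch [13] recover the optimal regret, up to logarithms or exactly. All three keep the accumulated data and multiply by it a growing number of times per round.

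Garber [14] asked whether nonconvex online gradient ascent, which is (2), can minimize regret on adversarial data. He proved this for a perturbed spiked model [14] and for matrices with a common eigenvector [15]. We know of no earlier method with linear time and memory per sample and regret $\tilde O(\sqrt T)$ on arbitrary streams.

*Paper's contribution.* We show that it suffices to choose the DC decomposition at random. For $r=1$, Theorems 1, 2 and 4 give the following worst-case expected regret for (2).

| Choice of $\lambda$ | Upper bound | Lower bound for $m=2$ |
|---|---|---|
| deterministic, positive | $T$ | $\Omega(T)$ |
| random, positive | $O(\sqrt{T\ln T\ln m})$ | $\Omega(\sqrt{T\ln T})$ |
| random, complex | $O(\sqrt{T\ln m})$ | $\Omega(\sqrt T)$ for every method [9] |

The upper bounds extend to every rank with $O(mr)$ memory. Theorem 3 shows that $O(\ln(mT))$ bits per entry suffice for the complex scheme, at the price of a logarithm. Theorem 5 combines polylogarithmically many runs to obtain regret $\tilde O(\sqrt{r|I|})$ on all intervals at once, with high probability. No eigengap is assumed. Unlike matrix multiplicative weights, our schemes require that the stream not react to their random choices.

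Several ideas have precedents. Bounding a matrix product from below by subharmonicity in a parameter is Herman's method [16]. Lemma 1(b) is a case of Carleman's formula [17]. Applied to matrix products, it is a close relative of the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [18] and of its half-circle form [19]. Altschuler and Parrilo [20] used potential theory to select random step sizes in convex optimization. The new step here is to read such an inequality as a law for $\lambda$, and to obtain one whose law is carried by positive parameters.

## 2 Preliminaries

### 2.1 Frames and volumes

A *frame* is a real or complex $m\times r$ matrix $U$ with $U^*U=I$. For an $m\times r$ matrix $Y$ of rank $r$, put
$$\operatorname{vol}Y=\det(Y^*Y)^{1/2},\qquad \operatorname{orth}Y=Y(Y^*Y)^{-1/2}.$$
Let $\pi_r(M)$ be the product of the $r$ largest singular values of $M$. For frames $U,W$ and invertible $M$, we use the standard facts
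$$\operatorname{vol}(MY)=\operatorname{vol}(M\operatorname{orth}Y)\operatorname{vol}Y,\qquad |\det W^*Y|\le\operatorname{vol}Y,\qquad \operatorname{vol}(MU)\le\pi_r(M).\tag{3}$$

### 2.2 Outline of DCA for PCA

To minimize a difference $G-H$ of convex functions, DCA [2] linearizes $H$ at the current point and minimizes the resulting convex function. The online version [1] estimates this subproblem from fresh samples.

For (1), work on the unit ball of the spectral norm in $\mathbb R^{m\times r}$ and take
$$G(U)=\tfrac\lambda2\|U\|_F^2,\qquad H(U)=\tfrac\lambda2\|U\|_F^2+\tfrac12\mathbb E\|U^\top Z_t\|^2.$$
The subproblem projects $(I+A_t/\lambda)U_{t-1}$ onto that ball. If $U_{t-1}$ is a frame, all singular values of this matrix are at least one. The update is therefore
$$U_t=\operatorname{orth}(M_tU_{t-1}),\qquad M_t=I+A_t/\lambda.\tag{4}$$
For $r=1$ this is (2).

### 2.3 Some notions in potential theory

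For $\Lambda>0$, define the probability density
$$p_\Lambda(x)=\frac{4\Lambda^3}{\pi(x^2+\Lambda^2)^2},\qquad x>0.$$
Its mean is $2\Lambda/\pi$. It is the density of $\Lambda|g_0|/(g_1^2+g_2^2+g_3^2)^{1/2}$ for independent standard normal variables $g_i$.

**Lemma 1.** *Let $q$ be a real polynomial with $q(0)=1$, let $b\in\mathbb R$, and put $u(s)=\ln|q(1/(s-b))|$.*

*(a) If $b=0$, then*
$$q'(0)\le\int_0^\infty x\,u(x)\,p_\Lambda(x)\,dx+\frac2\pi\int_0^\infty u(iy)\Big(1-\frac{\Lambda^2}{(y+\Lambda)^2}\Big)dy.$$

*(b) If $|b|<\Lambda$, then*
$$q'(0)\le\frac{2\Lambda}\pi\int_{-\pi/2}^{\pi/2}u(\Lambda e^{i\theta})\cos\theta\,d\theta+\frac2\pi\int_\Lambda^\infty u(iy)\Big(1-\frac{\Lambda^2}{y^2}\Big)dy.$$

*Proof.* Both sides are additive under multiplication of polynomials, and $q^2$ is a product of factors $(1+a\zeta)(1+\bar a\zeta)$. It suffices to treat one such factor. The integrals converge and are continuous in $a$, since the singularities of $u$ are logarithmic and $u(iy)=O(y^{-2})$. We may thus assume that the zeros of $q(1/(s-b))$ avoid both axes and the circle $|s|=\Lambda$.

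Write $s=x+iy$. Let $\Omega$ be the part of the first quadrant with $\varepsilon<|s|<R$ in case (a), and with $\Lambda<|s|<R$ in case (b). In the two cases, take respectively
$$\psi=\operatorname{Re}\Big(s-\frac{\Lambda^2}{s+i\Lambda}\Big)=x\Big(1-\frac{\Lambda^2}{x^2+(y+\Lambda)^2}\Big),\qquad \psi=\operatorname{Re}\Big(s-\frac{\Lambda^2}s\Big).$$
On $\Omega$ the function $\psi$ is harmonic and nonnegative, and $u$ is subharmonic. With $\partial_n$ the outward normal derivative, Green's identity gives
$$0\le\int_\Omega\psi\,\Delta u=\oint_{\partial\Omega}(\psi\,\partial_nu-u\,\partial_n\psi).$$

On the real axis $\partial_nu=0$, because $u(\bar s)=u(s)$. On the imaginary axis $\psi=0$. On the outer arc,
$$u=q'(0)\cos\theta/R+O(R^{-2}),\qquad \psi=R\cos\theta+O(R^{-1}),$$
and these expansions may be differentiated in $R$. Hence that arc contributes $-\pi q'(0)/2+o(1)$ as $R\to\infty$.

In case (a), $\psi=O(|s|^2)$ and $\nabla\psi=O(|s|)$ at the origin, so the inner arc contributes $o(1)$ as $\varepsilon\to0$. On the axes,
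$$\partial_y\psi(x,0)=\tfrac\pi2\,x\,p_\Lambda(x),\qquad \partial_x\psi(0,y)=1-\Lambda^2/(y+\Lambda)^2.$$
This proves (a).

In case (b), $\partial_y\psi(x,0)=0$ and $\partial_x\psi(0,y)=1-\Lambda^2/y^2$. On the inner arc, $\psi=0$ and $-\partial_n\psi=2\cos\theta$. Together with the symmetry of $u$, this proves (b). ∎

The next lemma is a growth estimate of a classical type, going back to Carleman and Domar. It is needed only in Section 4.

**Lemma 2.** *Let $\phi$ be continuous on $\{|\zeta|\le2\}$ and subharmonic inside, with $0\le\phi\le K$ and $K\ge2$. If $\max_{|\zeta|=1}\phi\ge1$, then $\{\phi>0\}$ has area at least $\pi/(8e\lceil\ln K\rceil)$.*

*Proof.* Let $J=2\lceil\ln K\rceil$, and let $\mu_j$ be the maximum of $\phi$ on the circle of radius $1+j/J$. By the maximum principle, $1\le\mu_0\le\dots\le\mu_J\le K$. Hence $\mu_{j+1}\le e\mu_j$ for at least $J/2$ indices $j<J$.

For each such $j$, take the open disc of radius $1/J$ centered at a maximizer on the $j$-th circle. On this disc $\phi\le e\mu_j$, while its mean is at least $\mu_j$. So $\phi>0$ on at least a fraction $1/e$ of the disc. No point lies in more than two of these discs. The total area is therefore at least $(J/4)\,\pi/(eJ^2)$. ∎

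## 3 Randomized Online Stochastic DCA for solving (1)

### 3.1 Problem setting

Throughout, $T\ge2$ and
$$D=\frac r2\ln\frac{10m}r.$$

**Assumption 1.**

i. Each $A_t$ is real symmetric with $0\preceq A_t\preceq I$. The sum of its $r$ largest eigenvalues is at most $\kappa$, where $1\le\kappa\le r$.

ii. The sequence $(A_t)$ is independent of the random choices of the algorithm.

**Remark 1.** In problem (1) we have $\kappa=1$, for any batch sizes. General matrices $0\preceq A_t\preceq I$ have $\kappa=r$. The $A_t$ may depend on one another in any way. By (ii) we may condition on them, so we treat them as fixed.

### 3.2 Randomized osDCA schemes

The first scheme differs from osDCA-1 only in its initialization.

> **Algorithm 1: osDCA with a random DC decomposition**
>
> **Initialization:** Choose $\Lambda\ge2$. Draw $\lambda$ with density $p_\Lambda$ and, independently, a uniformly distributed real frame $U_0$.
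>
> **For** $t=1,\dots,T$:
> 1. Output $P_t=U_{t-1}U_{t-1}^\top$.
> 2. Receive $A_t$ and compute $U_t$ by (4).

The scheme stores $O(mr)$ numbers. With one sample per round, the Gram matrix in (4) is a rank-one perturbation of the identity, so a round takes $O(mr)$ operations.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E\mathcal R\le\frac2\pi\Lambda D+\frac{4\kappa T(2+\ln\Lambda)}{\pi\Lambda}.$$
*In particular, $\Lambda=2+\sqrt{\kappa T\ln T/D}$ gives $\mathbb E\mathcal R=O(\sqrt{\kappa TD\ln T})$.*

We first record estimates shared by all the schemes. They hold for any complex $\lambda\notin[-1,0]$. Fix a real frame $V$ such that $VV^\top$ attains $\Gamma^{\rm opt}$, and define
$$f(\lambda)=\det(V^\top M_T\cdots M_1V)=1+\frac{\Gamma^{\rm opt}}\lambda+O(\lambda^{-2}).\tag{5}$$
This is a real polynomial in $1/\lambda$. For a run of (4), write
$$\gamma_t=\operatorname{tr}(U_{t-1}^*A_tU_{t-1}),\qquad \Gamma=\sum_t\gamma_t,\qquad v_t=\operatorname{vol}(M_tU_{t-1}).$$
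Since $A_t^2\preceq A_t$ and $\ln\det(I+X)\le\operatorname{tr}X$,
$$M_t^*M_t\preceq I+\frac{2\operatorname{Re}\lambda+1}{|\lambda|^2}A_t,\qquad \ln v_t\le\frac{\operatorname{Re}\lambda+1/2}{|\lambda|^2}\,\gamma_t.\tag{6}$$
By (3) and Assumption 1,
$$|f(\lambda)|\le\prod_t\pi_r(M_t),\qquad \ln v_t\le\ln\pi_r(M_t)\le\kappa/|\lambda|.\tag{7}$$

**Lemma 3.** *Fix $\lambda$. Let $U_0$ be a uniform complex frame or, if $\lambda$ is real, a uniform real frame. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le D$ such that*
$$\sum_t\ln v_t\ge\ln|f(\lambda)|-\xi.\tag{8}$$

*Proof.* Let $B=M_T\cdots M_1$, and factor $B^*V=WR$ with $W$ a frame. By (3), $|f(\lambda)|\le|\det R|$ and
$$\prod_tv_t=\operatorname{vol}(BU_0)\ge|\det V^*BU_0|=|\det R|\,|\det W^*U_0|.$$
So (8) holds with $\xi=-\ln|\det W^*U_0|\ge0$.

Write $U_0=\operatorname{orth}X$, where $X$ has independent centered Gaussian entries with $\mathbb E|X_{ij}|^2=1$. Then $2\xi=\ln\det X^*X-\ln|\det W^*X|^2$. By the inequalities of Hadamard and Jensen, $\mathbb E\ln\det X^*X\le r\ln m$.

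By Gram–Schmidt, $|\det W^*X|^2$ is a product of $r$ factors, the $j$-th distributed as a sum of $j$ squared Gaussian moduli. In both the real and the complex case, $\mathbb E\ln|X_{11}|^2\ge-1.28$. By concavity, the logarithm of the $j$-th factor has mean at least $\ln j-1.28$. Thus
$$2\,\mathbb E\xi\le r\ln m-\ln r!+1.28r\le r\ln(10m/r).\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 1(a) to (5):
$$\Gamma^{\rm opt}\le\mathbb E\big[\lambda\ln|f(\lambda)|\big]+\frac2\pi\int_0^\infty\ln|f(iy)|\Big(1-\frac{\Lambda^2}{(y+\Lambda)^2}\Big)dy.\tag{9}$$

Consider the first term. For $\lambda>0$, (6) and (7) give
$$\lambda\ln v_t\le\gamma_t+\kappa\min\{1,1/(2\lambda)\}.$$
Since $p_\Lambda(x)\le\frac4{\pi\Lambda}\min\{1,\Lambda^4/x^4\}$, integration gives
$$\mathbb E\min\{1,1/(2\lambda)\}\le\frac2{\pi\Lambda}\Big(\frac54+\ln2\Lambda\Big).$$
Lemma 3 and $\mathbb E\lambda=2\Lambda/\pi$ now yield
$$\mathbb E\big[\lambda\ln|f(\lambda)|\big]\le\mathbb E\Gamma+\frac2\pi\Lambda D+\frac{2\kappa T}{\pi\Lambda}\Big(\frac54+\ln2\Lambda\Big).$$

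For the second term, the singular values of $I+A_t/(iy)$ are $(1+a^2/y^2)^{1/2}$, where $a$ runs over the eigenvalues of $A_t$. By (7) and $\ln(1+x^2)\le\min\{x,x^2\}$,
$$\ln|f(iy)|\le\tfrac12\kappa T\min\{y^{-1},y^{-2}\}.$$
The weight in (9) lies between $0$ and $\min\{1,2y/\Lambda\}$. So the second term is at most $\frac{2\kappa T}{\pi\Lambda}(2+\ln(\Lambda/2))$. Adding the two bounds proves the inequality.

The stated $\Lambda$ gives $O(D+\sqrt{\kappa TD\ln T})$. The term $D$ can be dropped, because $\mathcal R\le\kappa T$ and $\min\{D,\kappa T\}\le\sqrt{\kappa TD}$. ∎

**Remark 2.** The best gain in hindsight is the first coefficient of $f$ at infinity, while the gain of the run with parameter $\lambda$ is bounded below in terms of $f(\lambda)$. A stream can make $|f|$ small at a chosen $\lambda$. Inequality (9) says that it must then make $|f|$ large at other positive parameters.

#### The parameter is allowed to be complex

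Iteration (4) also makes sense for complex $\lambda$, provided that a complex frame $U$ is converted into a real output. The matrix $\operatorname{Re}(UU^*)$ has eigenvalues in $[0,1]$, trace $r$ and rank at most $2r$. As in [8], it is therefore the mean of a random $P\in\mathcal P_r$.

To sample $P$, place the eigenvalues end to end on $[0,r)$ and draw $x$ uniformly from $[0,1)$. Project onto the eigenvectors whose segments contain $x,x+1,\dots,x+r-1$. This *rounding* takes $O(mr^2)$ operations, and $\mathbb E\operatorname{tr}(PA)=\operatorname{tr}(U^*AU)$ for real symmetric $A$.

> **Algorithm 2: osDCA with a complex parameter**
>
> Proceed as in Algorithm 1, with two changes.
>
> **Initialization:** Draw $\theta$ with density $\frac2\pi\cos^2\theta$ on $(-\frac\pi2,\frac\pi2)$ and set $\lambda=\Lambda e^{i\theta}-\frac12$. Draw a uniform complex frame $U_0$.
>
> **Step 1:** Output a rounding $P_t$ of $U_{t-1}$.

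**Theorem 2.** *Under Assumption 1, Algorithm 2 has the following properties.*

1. *$\mathbb E\mathcal R\le\Gamma^{\rm opt}/\Lambda+\frac4\pi\Lambda D$. In particular, $\Lambda=\max\{2,\sqrt{\kappa T/D}\}$ gives $\mathbb E\mathcal R\le3\sqrt{\kappa TD}$.*
2. *Let $L=\sum_t\operatorname{tr}(P_t(I-A_t))$ and $L^{\rm opt}=rT-\Gamma^{\rm opt}$. Then*
$$\mathbb EL\le\Big(1+\frac1{2\Lambda}\Big)^2\Big(L^{\rm opt}+\frac4\pi\Lambda D\Big).$$

*Proof.* 1. Put $s=\lambda+\frac12$. By (6), every $M_t$ is a contraction when $\operatorname{Re}s=0$, so $|f|\le1$ on that line. Apply Lemma 1(b) with $b=\frac12$, followed by (8) and (6):
$$\begin{aligned}\Gamma^{\rm opt}&\le\frac{2\Lambda}\pi\int_{-\pi/2}^{\pi/2}\ln\big|f(\Lambda e^{i\theta}-\tfrac12)\big|\cos\theta\,d\theta\\&\le\frac{2\Lambda}\pi\int_{-\pi/2}^{\pi/2}\Big(\frac{\Lambda\cos\theta}{(\Lambda-1/2)^2}\,\mathbb E[\Gamma\mid\theta]+D\Big)\cos\theta\,d\theta=\frac{\mathbb E\Gamma}{(1-\frac1{2\Lambda})^2}+\frac4\pi\Lambda D.\end{aligned}\tag{10}$$
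The first claim follows from $(1-\frac1{2\Lambda})^2\ge1-1/\Lambda$. For the second, substitute $\Lambda$ if $\kappa T\ge4D$, and use $\mathcal R\le\kappa T$ otherwise.

2. Replace $M_t$ by
$$\tilde M_t=\frac\lambda{\lambda+1}M_t=I-\frac{I-A_t}{s+1/2}.$$
The subspaces generated by (4) do not change, and both sides of (8) change by the same constant. The new determinant is a real polynomial in $1/(s+\frac12)$ with constant term $1$ and first coefficient $-L^{\rm opt}$. As in (6),
$$\tilde M_t^*\tilde M_t\preceq I-\frac{2\operatorname{Re}s}{|s+1/2|^2}(I-A_t).$$
Repeating (10) with $b=-\frac12$ gives $-L^{\rm opt}\le-(1+\frac1{2\Lambda})^{-2}\,\mathbb EL+\frac4\pi\Lambda D$. ∎

**Remark 3.** (i) Let $r\le m/2$ and let $T$ be large. The minimax regret over all methods has order $r\sqrt{T\ln(m/r)}$ for general matrices and $\sqrt{rT}$ for vector data [9]. Algorithm 2 attains the first rate. It is within a factor $O(\sqrt{\ln(m/r)})$ of the second.

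(ii) Let $r=1$ and suppose that a bound $\bar L\ge L^{\rm opt}$ is known. With $\Lambda=2+\sqrt{\bar L/D}$, item 2 gives regret $O(\sqrt{\bar L\ln m}+\ln m)$. Each round uses one product of $A_t$ with a complex vector and $O(m)$ further operations. This is the combination requested in [10], for sequences fixed in advance.

#### The computation has finite precision

In exact arithmetic, an iterate could retain information in exponentially small components. The next scheme shows that the memory bound does not depend on this. It also forgets the past without being restarted.

We use the planar Cauchy law, with density $\frac1{2\pi}(1+|c|^2)^{-3/2}$ on $\mathbb C$. Put $N=10mT$ and $\sigma=N^{-6}$.

> **Algorithm 3: perturbed osDCA**
>
> Proceed as in Algorithm 2, but start from any frame $\hat U_0$ and compute
> $$\hat U_t=\operatorname{orth}(M_tU_{t-1})\quad(t\ge1),\qquad U_t=\operatorname{orth}(\hat U_t+\sigma C_t+E_t)\quad(t\ge0).$$
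> The entries of $C_t$ are fresh independent planar Cauchy variables. The numerical error $E_t$ may depend on everything generated so far, and has spectral norm at most $N^{-10}$. If the rank drops, any frame may be used.

**Theorem 3.** *Let Assumption 1 hold and put $D'=8r\ln N$. For every interval $I$, Algorithm 3 satisfies*
$$\mathbb E\mathcal R_I\le\Gamma_I^{\rm opt}/\Lambda+\tfrac4\pi\Lambda D'+1.$$

*Proof.* Fix $\lambda$ and $I=\{t_0+1,\dots,t_1\}$, and define $V$, $f$ and $\Gamma$ for this interval. We prove that (8) holds outside an event of probability at most $1/N$, for some $\xi\ge0$ with $\mathbb E\xi\le D'$.

The planar Cauchy density is the Poisson kernel of a half-space in $\mathbb R^3$, where $1/|x|$ is superharmonic. Hence a planar Cauchy variable $c$ satisfies
$$\mathbb E|a+bc|^{-1}\le(|a|^2+|b|^2)^{-1/2}\qquad(a,b\in\mathbb C).$$
Let $Q$ be a polynomial in independent planar Cauchy variables that is affine in each of them. By induction on their number,
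$$\mathbb E|Q|^{-1}\le1/|a|\quad\text{for every coefficient $a$ of }Q.\tag{11}$$

Define frames backwards by $W_{t_1}=V$ and $M_t^*W_t=W_{t-1}R_t$. They depend only on $\lambda$ and the data, and $\prod_{t\in I}|\det R_t|\ge|f(\lambda)|$. Put
$$Y_t=\hat U_t+\sigma C_t,\qquad y_t=|\det W_t^*Y_t|,\qquad \hat y_t=|\det W_t^*\hat U_t|.$$
The determinant of $W_t^*Y_t$ is affine in each entry of $C_t$. Its constant coefficient has modulus $\hat y_t$. By the Cauchy–Binet formula, some $r\times r$ minor of $W_t$ has modulus at least $m^{-r/2}$, so another coefficient has modulus at least $(\sigma/\sqrt m)^r$. Successive conditioning and (11) give
$$\mathbb E\rho\le(\sqrt m/\sigma)^r,\qquad\text{where }\ \rho=\frac1{y_{t_0}}\prod_{t_0<t<t_1}\frac{\hat y_t}{y_t}.$$

Next we control the errors. Since $\mathbb P(|c|>x)\le1/x$, all entries of all $C_t$ have modulus at most $N^3$, except with probability $1/(2N)$. In that case $\|\sigma C_t\|\le N^{-2}$.

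Fix a column of $W_t^*Y_t$, condition on the other columns, and let $\nu$ be a unit vector orthogonal to them. Some entry of $W_t\nu$ has modulus at least $m^{-1/2}$, and the Cauchy density is at most $1/(2\pi)$. So the distance from this column to the span of the others is below $\sigma/(N\sqrt m)$ with probability at most $1/(2N^2)$. The least singular value is at least $r^{-1/2}$ times the least such distance. Hence, except with probability $1/(2N)$, all matrices $W_t^*Y_t$ have least singular value at least $N^{-8}$.

Outside these two exceptional events,
$$|\det W_t^*U_t|\ge\frac{(1-N^{-2})^r}{(1+2N^{-2})^r}\,y_t\ge e^{-1/T}y_t.$$
Multiply the identities $\hat y_tv_t=|\det R_t|\,|\det W_{t-1}^*U_{t-1}|$ over $t\in I$ and use $\hat y_{t_1}\le1$. This gives $\prod_{t\in I}v_t\ge|f(\lambda)|/(e\rho)$. So (8) holds with $\xi=\ln(1+e\rho)$, and $\mathbb E\xi\le D'$ by Jensen's inequality.

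Finally, (6) applied to an exact run started at $V$ gives
$$\ln|f(\lambda)|\le\frac{\operatorname{Re}\lambda+1/2}{|\lambda|^2}\,\kappa|I|.$$
Thus (10) holds with $D'$ in place of $D$ if $\Gamma$ is replaced by $\kappa|I|$ on the exceptional event. This changes $\mathbb E\Gamma$ by at most $\kappa T/N\le1$. ∎

**Remark 4.** Outside the exceptional event, the stored matrix $Y_t+E_t$ is nearly a frame, and $M_t$ has condition number at most $3$. So $O(\ln N)$ bits per number suffice to meet the bound on $E_t$, including the errors in $\lambda$, $A_t$ and $C_t$. The whole state takes $O(mr\ln(mT))$ bits.

### 3.3 Lower bounds for positive parameters

**Theorem 4.** *Let $m=2$ and $r=1$. Run (2), with output $P_t=w_{t-1}w_{t-1}^\top$, from a positive parameter $\lambda$ and a real unit vector $w_0$ having any joint law. Let $R$ be the supremum of $\mathbb E\mathcal R$ over fixed sequences $A_t=z_tz_t^\top$ with $\|z_t\|\le1$. There are absolute constants $c>0$ and $T_0$ such that, for $T\ge T_0$:*

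1. *If $\lambda$ is deterministic, then $R\ge cT$.*
2. *For every law, $R\ge c\sqrt{T\ln T}$.*

*Proof.* Put $h=\frac12\ln(1+1/\lambda)$. For a unit vector $z$, the matrix $\lambda I+zz^\top$ is a positive multiple of $\exp(h(2zz^\top-I))$. We test the scheme on three kinds of stream, padded with zero vectors where needed.

*A constant stream.* One of $z=e_1,e_2$ satisfies $\langle w_0,z\rangle^2\le\frac12$. On the stream $z,z,\dots$, the ratio of the two coordinates grows by $e^{2h}$ per round. While $t-1\le1/(2h)$, the regret of round $t$ is thus at least $1/(1+e^2)>1/9$. The other constant stream has nonnegative regret. Averaging the two gives
$$R\ge\tfrac1{18}\,\mathbb E\min\{T,1/(2h)\}.\tag{12}$$

*An alternating stream.* Alternate $e_1$ and $(e_1+e_2)/\sqrt2$. The best fixed vector gains $1+1/\sqrt2$ per pair of rounds. Suppose that a pair starts at $w=(x,y)$, and put $u=|y/x|$ and $q=e^{-2h}$. The scheme gains at most
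$$\frac1{1+u^2}+\frac12+\frac{qu}{1+q^2u^2}.$$
If $u\le\frac18$ or $u\ge\frac34$, this is at most $1.64$. Otherwise, compare with the value at $q=1$, which is at most $1+1/\sqrt2$. The derivative of $u/(1+u^2)$ exceeds $0.17$ on $[0,\frac34]$. In all cases the regret per pair is at least $(1-q)/50$. Hence, for an absolute constant $c_1>0$,
$$R\ge c_1T\,\mathbb E\min\{h,1\}.\tag{13}$$

*A rotating stream with a small bias.* Let
$$X=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=YX=-XY.$$
Each of $\pm X,\pm Y$ has the form $X_t=2z_tz_t^\top-I$ with $\|z_t\|=1$. Take integers $1\le n\le\ell\le T/5$. One period consists of $\ell$ rounds each of $X,Y,-X,-Y$, followed by $n$ rounds of $X$. Use $j=\lfloor T/(4\ell+n)\rfloor\ge T/(10\ell)$ periods.

With $a=\ell h$, the matrix of one period is
$$B=e^{nhX}e^{-aY}e^{-aX}e^{aY}e^{aX}.$$
It has determinant one, and $B=I+2a^2J+O(a^3+nh)$ for $a\le1$. By Jensen's inequality, $h\,w^\top X_tw\le\ln\|e^{hX_t}w\|$ for unit $w$. Comparison with $e_1$ therefore gives
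$$2\mathcal R\ge jn-\min\{T,\ h^{-1}\ln\|B^j\|\}.$$

Fix a sufficiently small absolute constant $c_0\in(0,1)$. Put $h_-=n/(c_0\ell^2)$ and $h_+=c_0/\ell$, and suppose that $h_-\le h_+$.

If $h_-\le h\le h_+$, then $a^3+nh\le2c_0a^2$. The quadratic form $w\mapsto\det(w,Bw)$ then lies between $a^2\|w\|^2$ and $4a^2\|w\|^2$. It is invariant under $B$, so $\|B^j\|\le2$.

If $h<h_-$, then $a^2\le nh/c_0$. So $\ln\|B\|\le C_0nh$ for an absolute constant $C_0\ge1$. Combining the cases,
$$2R\ge jn\big(1-C_0\,\mathbb P(h<h_-)\big)-1/h_--T\,\mathbb P(h>h_+).\tag{14}$$

We now prove the two assertions.

1. If $h\le160/(c_0^2T)$, use (12). If $h\ge c_0^3/4$, use (13). Otherwise take $\ell=\lfloor c_0/h\rfloor$ and $n=\lfloor c_0\ell^2h\rfloor$. These are admissible, $n\ge c_0^2\ell/4$, and $h/2\le h_-\le h\le h_+$. Then (14) gives $2R\ge c_0^2T/40-2/h\ge c_0^2T/80$.

2. Fix $\delta>0$, let $T$ be large, and suppose that $R\le\bar R:=\delta\sqrt{T\ln T}$. Put $h_0=1/(72C_0\bar R)$. By (12) and Markov's inequality, $\mathbb P(h<h_0)\le1/(2C_0)$.

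For each integer $\ell\in[T^{1/3},T^{2/5}]$, take $n=\lfloor c_0\ell^2h_0\rfloor$. This choice is admissible, $h_0/2\le h_-\le h_0\le h_+$, and $jn\ge c_0T\ell h_0/20$. Both $\bar R$ and $1/h_0$ are $o(T\ell h_0)$, so (14) gives
$$\mathbb P(h>c_0/\ell)\ge c_0\ell h_0/80.$$
Summing over these $\ell$,
$$\mathbb E\min\{h,1\}\ge\sum_\ell\frac{c_0}{\ell(\ell+1)}\,\mathbb P(h>c_0/\ell)\ge\frac{c_2\ln T}{\bar R},$$
with $c_2>0$ absolute. By (13), $\delta^2\ge c_1c_2$. Choosing a smaller $\delta$ gives a contradiction. ∎

## 4 Applications: tracking the Expected PCA

In this section $\kappa=1$. The preceding bounds are averages over $\lambda$, and they require a time scale $\Lambda$. We remove both limitations.

### 4.1 An osDCA scheme for all time intervals

Regret can be negative, so a small mean does not by itself make good runs likely. Good runs do become likely when the parameter is drawn from a planar region.

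A *trial* on an interval of length $n$ is a fresh run of Algorithm 2 on that interval, with
$$\Lambda=\max\{2,\sqrt{n/(2D)}\},\qquad \lambda=\frac\Lambda\zeta-\frac12,$$
where $\zeta$ is uniform on $\{|\zeta|<2,\ \operatorname{Re}\zeta>0\}$.

**Proposition 1.** *With probability at least $1/(110\lceil\ln2n\rceil)$, a trial satisfies $\Gamma\ge\Gamma^{\rm opt}-6\sqrt{nD}$ on its interval.*

*Proof.* Put $\Delta=4\Lambda D$. We may assume that $n\ge8D$ and $\Gamma^{\rm opt}\ge\Delta$, since otherwise the claim follows from $\Gamma\ge0$. On the closed right half-disc, define
$$\varphi(\zeta)=\ln\big|f(\Lambda/\zeta-\tfrac12)\big|-(\Gamma^{\rm opt}-\Delta)\operatorname{Re}\zeta/\Lambda-2D.$$
The determinant is holomorphic for $|\zeta|\le2$, because $1/\lambda=\zeta/(\Lambda-\zeta/2)$. On the imaginary axis $\varphi\le-2D$ by (6). Hence $\phi=\max\{\varphi,0\}$, extended by zero to the left half-disc, is continuous and subharmonic.

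Since $|\lambda|\ge\frac12$, (7) gives $\phi\le2n$. By the first inequality in (10), the mean of $\varphi$ over the unit half-circle, with weight $\frac12\cos\theta$, is at least
$$\frac{\pi\Delta}{4\Lambda}-2D=(\pi-2)D>1.$$
Lemma 2 shows that $\mathbb P(\varphi(\zeta)>0)\ge1/(16e\lceil\ln2n\rceil)$.

Given $\zeta$, Lemma 3 and Markov's inequality show that (8) holds with $\xi\le2D$ with probability at least $2/5$. When both events occur, (6) and (8) give, with $s=\Lambda/\zeta$,
$$\frac{\operatorname{Re}s}{|s-1/2|^2}\,\Gamma\ge(\Gamma^{\rm opt}-\Delta)\frac{\operatorname{Re}s}{|s|^2}.$$
As $|s|\ge\Lambda/2$, we obtain $\Gamma\ge(1-2/\Lambda)(\Gamma^{\rm opt}-\Delta)$. Hence $\Gamma^{\rm opt}-\Gamma\le4\Lambda D+2n/\Lambda\le6\sqrt{nD}$. ∎

We combine trials through the dyadic construction of [21] and the multi-rate product rule of [22]. A dyadic interval has the form $\{j2^k+1,\dots,(j+1)2^k\}$. For $\delta\in(0,1)$, put
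$$Q=\big\lceil110\lceil\ln2T\rceil\ln(4T/\delta)\big\rceil,\qquad \beta=\ln(2TQ).$$

> **Algorithm 4: adaptive randomized osDCA**
>
> **For** $t=1,\dots,T$:
> 1. Start $Q$ independent trials on each dyadic subinterval of $\{1,\dots,T\}$ that begins at $t$. A trial $e$ of length $n$ gets weight $\omega_e=1$ and rate $\eta_e=\min\{\frac12,\sqrt{\beta/n}\}$.
> 2. Choose an active trial with probability $p_e\propto\eta_e\omega_e$, and output a rounding of its frame.
> 3. Receive $A_t$. Compute the gain $\gamma_{t,e}$ of each active trial, and $\bar\gamma_t=\sum_ep_e\gamma_{t,e}$.
> 4. Multiply each active weight by $1+\eta_e(\gamma_{t,e}-\bar\gamma_t)$. Update the frames and discard the finished trials.

**Theorem 5.** *Let Assumption 1 hold with $\kappa=1$. Algorithm 4 keeps $O(\ln^2T\,\ln(T/\delta))$ frames. For an absolute constant $C$, with probability at least $1-\delta$,*
$$\mathcal R_I\le C\sqrt{|I|\big(D+\ln(T/\delta)\big)}\qquad\text{for all intervals }I\subset\{1,\dots,T\}.$$

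*Proof.* At most $Q(1+\log_2T)$ trials are active at any time. There are at most $2T$ dyadic intervals. With probability at least $1-\delta/2$, each of them has a trial that satisfies Proposition 1.

By the choice of $p_e$, step 4 preserves the sum of the active weights. So no weight ever exceeds the total number of trials, which is at most $e^\beta$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, a trial of length $n$ satisfies
$$\sum_t(\gamma_{t,e}-\bar\gamma_t)\le\min\{n,\ \beta/\eta_e+\eta_en\}\le2\sqrt{n\beta}.$$

Every interval $I$ is a disjoint union of dyadic intervals, with at most two of each length. The square roots of these lengths sum to at most $7\sqrt{|I|}$. Since $\Gamma^{\rm opt}$ is subadditive over intervals,
$$\Gamma_I^{\rm opt}-\sum_{t\in I}\bar\gamma_t\le7\sqrt{|I|}\,\big(6\sqrt D+2\sqrt\beta\big).$$
Finally, the variables $\bar\gamma_t-\operatorname{tr}(P_tA_t)$ are martingale differences bounded by one. Azuma's inequality and a union bound over the at most $T^2$ intervals complete the proof. ∎

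**Remark 5.** The trials may use the perturbed iteration of Algorithm 3. By the proof of Theorem 3, (8) then holds with $\xi\le2D'$ with probability at least $\frac12-\frac1N\ge\frac25$. So Proposition 1 and Theorem 5 hold in finite precision, with $D'$ in place of $D$.

### 4.2 Abrupt changes and gradual drift

We return to (1), with independent samples $Z_t$. Let $d_t=\max_{P\in\mathcal P_r}|F_{t+1}(P)-F_t(P)|$ and $\bar D=D+\ln T$.

**Corollary 1.** *Suppose that the $d_t$ sum to $\mathcal V$ after $S$ of them are removed. Without knowing $S$ or $\mathcal V$, Algorithm 4 with $\delta=1/T$ satisfies*
$$\sum_{t=1}^T\mathbb E\Big[F_t(P_t)-\min_{\mathcal P_r}F_t\Big]=O\Big(\sqrt{(S+1)T\bar D}+(\bar D\mathcal V)^{1/3}T^{2/3}\Big).$$

*Proof.* We use the blocking argument of [23]. Theorem 5 gives $\mathbb E\mathcal R_I=O(\sqrt{|I|\bar D})$. Compare with a minimizer of $F_t$ at the first round of $I$, and note that $P_t$ is independent of $Z_t$. The rounds in $I$ then contribute at most $\frac12\mathbb E\mathcal R_I+2|I|\mathcal V_I$, where $\mathcal V_I$ is the sum of the $d_t$ with $t,t+1\in I$.

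Cut the stream at the $S$ removed indices and after every $n$ rounds. By the Cauchy–Schwarz inequality, the total is
$$O\Big(\sqrt{(S+1+T/n)T\bar D}+n\mathcal V\Big).$$
Take $n=\lceil(T\sqrt{\bar D}/\mathcal V)^{2/3}\rceil$, or $n=T$ if $\mathcal V=0$. ∎

The adaptivity experiment of [1] corresponds to $S=1$ and $\mathcal V=0$. The corollary measures the gap to the global minimum of each $F_t$.

## 5 Conclusion

Online stochastic DCA can solve PCA on arbitrary streams without storing data, provided that its DC decomposition is chosen at random. A fixed positive parameter gives linear regret. A random positive parameter gives order $\sqrt{T\ln T}$, which is sharp. A random complex parameter gives the regret of matrix multiplicative weights at the cost of Oja's rule. Polylogarithmically many runs suffice to adapt to all intervals with high probability.

Two questions remain open. Our analysis does not cover streams that react to the outputs, and we do not know how much memory they require. We also do not know whether, for vector data, the factor $\sqrt{\ln(m/r)}$ can be removed with linear memory.

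## References

[1] H. A. Le Thi, H. P. H. Luu, T. Pham Dinh. Online stochastic DCA with applications to principal component analysis. arXiv:2108.02300, 2021.

[2] T. Pham Dinh, H. A. Le Thi. Convex analysis approach to d.c. programming: theory, algorithms and applications. *Acta Math. Vietnam.* 22, 1997.

[3] E. Oja. Simplified neuron model as a principal component analyzer. *J. Math. Biol.* 15, 1982.

[4] P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.

[5] Z. Allen-Zhu, Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. *FOCS*, 2017.

[6] D. Bienstock, M. Jeong, A. Shukla, S.-Y. Yun. Robust streaming PCA. *NeurIPS*, 2022.

[7] X. Luo et al. Ori: drift-aware streaming k-PCA for very low-rank LLM training. arXiv:2610.22794, 2026.

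[8] M. K. Warmuth, D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR* 9, 2008.

[9] J. Nie, W. Kotłowski, M. K. Warmuth. Online PCA with optimal regret. *JMLR* 17, 2016.

[10] E. Hazan, S. Kale, M. K. Warmuth. On-line variance minimization in $O(n^2)$ per trial? *COLT*, open problem, 2010.

[11] D. Garber, E. Hazan, T. Ma. Online learning of eigenvectors. *ICML*, 2015.

[12] Z. Allen-Zhu, Y. Li. Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. *ICML*, 2017.

[13] Y. Carmon, J. C. Duchi, A. Sidford, K. Tian. A rank-1 sketch for matrix multiplicative weights. *COLT*, 2019.

[14] D. Garber. On the regret minimization of nonconvex online gradient ascent for online PCA. *COLT*, 2019.

[15] D. Garber. From Oja's algorithm to the multiplicative weights update method with applications. arXiv preprint, 2023.

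[16] M. R. Herman. Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2. *Comment. Math. Helv.* 58, 1983.

[17] B. Ya. Levin. *Lectures on Entire Functions*. AMS, 1996.

[18] D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. *Comm. Math. Phys.* 352, 2017.

[19] A. Garg, Y. T. Lee, Z. Song, N. Srivastava. A matrix expander Chernoff bound. *STOC*, 2018.

[20] J. M. Altschuler, P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv preprint, 2024.

[21] A. Daniely, A. Gonen, S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.

[22] P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.

[23] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Oper. Res.* 63, 2015.
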